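\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[boxruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{TV}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Test}{\mathrm{Test}}

\title{Testing Sums of Independent Random Variables\\ with Arbitrary Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

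\begin{abstract}
A $k$-die is a random variable that takes each of its values with probability at least $1/k$. The values themselves are arbitrary. We show that $\sqrt{Nk}\cdot N^{o(1)}/\eps^2$ samples suffice to test whether a distribution on $\{0,\ldots,N-1\}$, or on any abelian group of order $N$, is a sum of independent $k$-dice or is $\eps$-far from all such sums. On groups, the exponents of both $N$ and $k$ are optimal. The tester rests on a new cover for these sums. It implies, for example, that a sum of any number of fair coins with unknown weights can be learned to constant accuracy from $\mathrm{polylog}(N)$ samples, where earlier covers give a power of $N$. The same method yields a limit theorem that needs no lower bound on the probabilities. In any abelian group, a sum of entropy $h$ is $\eps$-close in total variation to the sum of $\mathrm{poly}(h/\eps)$ of its own terms, a compound Poisson variable of rate $\mathrm{poly}(h/\eps)$, and a discretized Gaussian of dimension $O(h)$.
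\end{abstract}

\section{Introduction}\label{sec:intro}

Can we tell from samples of a total whether it is made up of independent contributions, when we know neither the number of contributors nor the size of each contribution? The total might be the number of shares represented at a company's meetings. If shareholder $i$ owns $a_i$ shares and decides on her own whether to attend, then we are observing a weighted sum $\sum_i a_iX_i$ of independent Bernoullis, with unknown weights and unknown biases. Acharya and Daskalakis~\cite{AD15} solved the case of $n$ unit weights, where $\Theta(n^{1/4})$ samples are needed for constant accuracy. We treat arbitrary weights and, more generally, arbitrary sets of values.

Call a random variable in an abelian group $G$ a {\em $k$-die} if each of its values, or {\em faces}, has probability at least $1/k$. A coin with any weight and with bias in $[1/k,1-1/k]$ is an example. Let $\cS_k(G)$ be the set of laws of finite sums of independent $k$-dice. The number of dice is unrestricted, and each has its own faces. The integer-valued sums that stay inside $\{0,\ldots,N-1\}$ form a subfamily $\cS_k[N]$ of $\cS_k(\ZZ_N)$.

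\medskip\noindent{\sc SumTesting:} Fix a group $G$ of order $N$, a nonempty family $\cF\subseteq\cS_k(G)$, and $\eps>0$. From independent samples of a distribution $P$ on $G$, decide with success probability $2/3$ whether $P\in\cF$ or $\dtv(P,\cF)>\eps$.

\medskip The known testers for sums~\cite{AD15,CDS18} exploit the fact that small summands can produce only a few shapes. Arbitrary weights produce many. Equal weights give a Binomial, the weights $1,2,4,\ldots$ give a uniform distribution, the weights $1,3,9,\ldots$ give a Cantor set, and repeating such weights gives Gaussians on multidimensional progressions. In fact, learning $\sum_{i\le n} iX_i$ takes $\Omega(n)$ samples when biases of order $1/n$ are allowed~\cite{DDS12}, so a parameter like $k$ is unavoidable.

A first attempt is to count. Positive integers that add up to less than $N$ take $O(\sqrt N)$ distinct values, and the coins of each weight can be described by the cover of~\cite{DP15}. This gives descriptions of $\tilde O(\sqrt N)$ bits. For constant $\eps$ it leads to a learner with $\tilde O(\sqrt N)$ samples and, by a union bound over identity tests, to a tester with $\tilde O(N^{3/4})$ samples. In a general group there can be $N-1$ distinct weights, and the count gives nothing.

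Do that many weights really leave a trace in the distribution? They do not. Throughout, let
\[
\Xi=\exp\big(\sqrt{\log N\log\log N}\big)=N^{o(1)} .
\]
Write $\Test(\cF,\eps)$ for the sample complexity of {\sc SumTesting}. Write $\Id(\cF,\eps)$ for the maximum over $Q\in\cF$ of the number of samples needed to distinguish $P=Q$ from $\dtv(P,Q)>\eps$.

\begin{Theorem}\label{thm:test}
There is an absolute constant $C$ such that, for $N\ge3$, $2\le k\le N$, $1/N\le\eps\le1/2$ and every $\cF\subseteq\cS_k(G)$,
\[
\Test(\cF,\eps)\le \Xi^{C}\,\frac{\sqrt{Nk}}{\eps^2}.
\]
Moreover, $\Test(\cF,\eps)\le k\,\Xi^C\,\Id(\cF,\eps)$ and $\Id(\cF,6\eps)\le C\,\Test(\cF,\eps)+k\,\Xi^C/\eps^2$.
\end{Theorem}

For $k=N^{o(1)}$ and constant $\eps$, the second part says that testing any family of such sums costs the same as testing identity to its hardest member, up to a factor $N^{o(1)}$ and a constant factor in $\eps$. The latter cost is given by the instance-optimal bounds of~\cite{VV14}. Section~\ref{sec:lower} shows that the first part has the right exponents.

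\begin{Theorem}\label{thm:lower}
Let $N$ be large enough, let $G$ be any abelian group of order $N$, and let $2\le k\le N^{0.99}$.
\begin{itemize}
\item[(a)] For $1/N\le\eps\le1/20$, testing $\cS_k[N]$ or $\cS_k(G)$ requires $\Omega(\sqrt N/\eps^2)$ samples.
\item[(b)] For $\eps\le\Xi^{-2}$, testing $\cS_k(G)$ requires $\sqrt{Nk}/\Xi^{6}$ samples.
\end{itemize}
\end{Theorem}

Both theorems come from the following structural result. For constant $k$ and $\eps$, it shortens the descriptions above from $\tilde O(\sqrt N)$ bits to $\mathrm{polylog}(N)$ bits.

\begin{Theorem}\label{thm:cover}
Let $N,k\ge2$, $0<\eps\le1/2$ and $\ell=\log(Nk/\eps)$. For every integer $j\ge1$, the family $\cS_k(G)$ can be partitioned into at most $e^d$ classes of total variation diameter at most $\eps$, where
\[
d=k\,(k/\eps)^{1/j}\,\ell^{O(j)} .
\]
Consequently, for every $\cF\subseteq\cS_k(G)$, from $O(d/\eps^2)$ samples of an arbitrary $P$ one can find, with probability $0.9$, some $Q\in\cF$ with $\dtv(P,Q)\le3\,\dtv(P,\cF)+4\eps$.
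\end{Theorem}

Learning even a single $k$-die takes $\Omega(k/\eps^2)$ samples when $4\le k\le N$. So the exponents of $k$ and $\eps$ in the learning bound approach the optimal ones as $j$ grows.

Our last theorem drops the lower bound on the probabilities and also the bound on the size of the group. Its only parameter is the Shannon entropy $H(S)$. For a finite measure $\lambda$ on $G$ with total mass $|\lambda|$, let $\Pi_\lambda=\sum_a K_a\,a$ be the compound Poisson variable with independent $K_a\sim\poi(\lambda(a))$.

\begin{Theorem}\label{thm:limit}
Let $X_1,\ldots,X_n$ be independent, finitely supported random variables in any abelian group $G$. Let $S=\sum_iX_i$, $h\ge\max\{1,H(S)\}$ and $0<\eps\le1/2$. There are a set $I\subseteq\{1,\ldots,n\}$, a measure $\lambda$, a Gaussian vector $g$ in $\RR^D$, a homomorphism $\phi:\ZZ^D\to G$ and $x\in G$ such that
\[
\dtv\Big(S,\ x+\sum_{i\in I}X_i+\Pi_\lambda+\phi(\lfloor g\rfloor)\Big)\le\eps,
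\qquad D=O(h),\qquad |I|,\,|\lambda|\le(h/\eps)^{O(1)},
\]
where the three random terms are independent. If every $X_i$ is a $k$-die, one may instead take $\lambda=0$ and $|I|=O(kh^6/\eps^4)$.
\end{Theorem}

Thus rare jumps, which drive the lower bound of~\cite{DDS12}, are the only feature of a sum that is not captured by a few of its terms and a low-dimensional Gaussian.

Our algorithmic results concern samples only. The tester and the learner search through the cover, and we claim no efficient running time. We also do not determine the $N^{o(1)}$ factors, so for unit weights the bounds of~\cite{AD15,CDS18} remain sharper.

\subsection{Related work and our approach}\label{sec:approach}

Sums of $n$ independent variables with values in $\{0,\ldots,K-1\}$ are well understood. They satisfy a limit theorem with parameters $\mathrm{poly}(K/\eps)$~\cite{DDOST13}, can be learned from $\tilde O(K/\eps^2)$ samples~\cite{DKS16a}, and can be tested with $\tilde O((Kn^{1/4}+K^2)/\eps^2)$ samples~\cite{CDS18}. There are analogous limit theorems for sums of random basis vectors~\cite{VV11,DDKT16,DKS16b}, and asymptotic tests for a fixed number of Bernoullis~\cite{Dec27}. De, Long and Servedio~\cite{DLS18} allow large values, provided that all summands are supported in one set of constant size. These bounds grow at least polynomially with the number of values that the summands use. For values in $\{0,\ldots,K-1\}$, the parameters of Theorem~\ref{thm:limit} are polynomial in $\log(nK)$. This is exponentially better in $K$, at the price of a polylogarithmic dependence on $n$.

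Arbitrary weights are the subject of inverse Littlewood--Offord theory~\cite{TV09,NV11,Tao17}. It shows that if a sum has an atom of mass $n^{-O(1)}$, then most weights lie in a progression of bounded rank. We need to approximate the whole law, and our ranks are unbounded. Sparsifiers for Cayley graphs~\cite{KPS24} also replace many generators by polylogarithmically many, but their guarantee is spectral and does not control total variation. Finally, Kolmogorov~\cite{Kol56} showed that all high convolution powers on the line are uniformly close to infinitely divisible laws in the distance between distribution functions, and Zaitsev~\cite{Zai91} showed that this fails in total variation. Theorem~\ref{thm:limit} is a total variation statement in the same spirit, with the loss measured by entropy.

\paragraph{Our Approach.} A sum in a group of order $N$ has entropy at most $\log N$. If we greedily collect $R$ summands into a partial sum $U$, no other summand can raise the entropy of $U$ by more than $(\log N)/R$. The law of $U$ is then almost invariant under the steps of all the other summands. This link between entropy increments and invariance comes from the study of random walks~\cite{KV83,BDKY15}; see~\cite{CS10} for another route to almost-periods. As in~\cite{TV09}, we then pass to a maximal dissociated set of steps. It has at most $\log_2N$ elements, and it lifts the remaining summands to a lattice of that dimension.

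To prove Theorem~\ref{thm:cover}, we spend half of the summands on $q$ independent partial sums of this kind. Together they make every finite difference of order $q$ tiny. We cut the other half into blocks, each of which is then determined, to high accuracy, by its lattice moments of order less than $q$. Moment matching is the idea behind the cover of~\cite{DP15}. Here the smoothness that it needs is supplied by the unknown summands themselves. We record the moments, and then describe the first half by recursion. The accuracy improves exponentially with $q$, so we can afford a cover so fine that the tester's whole sample cannot tell a sum from its representative. No tolerant test is needed.

For Theorem~\ref{thm:limit}, we run a second entropy maximization over the rare jumps. This produces a compound Poisson variable that absorbs whichever steps $U$ does not. A central limit theorem in the lattice then replaces everything else by a Gaussian.

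\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $C$ denotes absolute constants that may change from line to line. Random variables in $G$ are discrete and have finite entropy. We write $e_a$ for the point mass at $a$ and $\Delta_a=e_a-e_0$. Signed measures satisfy $\|\mu*\nu\|_1\le\|\mu\|_1\|\nu\|_1$.

\begin{Definition}
For a random variable $U$ in $G$ and $a\in G$, let $\|a\|_U=\dtv(U,U+a)$. We call $a$ a {\em $\delta$-period} of $U$ if $\|a\|_U\le\delta$.
\end{Definition}

The function $\|\cdot\|_U$ is symmetric and subadditive, and $\|a\|_{U+V}\le\|a\|_U$ for $V$ independent of $U$. If $U$ is independent of the pair $(V,V')$, then conditioning on that pair gives
\begin{equation}\label{eq:couple}
\dtv(U+V,\,U+V')\le\EE\|V-V'\|_U .
\end{equation}
For independent $U$ and $X$, let $\partial(X\mid U)=H(U+X)-H(U)$.

\begin{Lemma}\label{lem:entropy}
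Let $S=X_1+\cdots+X_n$ have independent terms, and let primes denote independent copies.
\begin{itemize}
\item[(i)] For independent $U,X$, put $\rho(x)=\dtv(U+x,U+X)$. Then $\EE\rho(X)^2\le\partial(X\mid U)/2$ and $\EE\|X-X'\|_U^2\le2\,\partial(X\mid U)$.
\item[(ii)] For $1\le R\le n$, there is a sum $U$ of $R$ of the terms such that every other term satisfies $\partial(X_i\mid U)\le H(S)/R$.
\item[(iii)] $\sum_i\EE\|X_i-X_i'\|_S^2\le2H(S)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The quantity $\partial(X\mid U)$ is the mutual information between $X$ and $U+X$, that is, the average over $x\sim X$ of $KL(U+x\,\|\,U+X)$. Pinsker's inequality and $\|x-y\|_U\le\rho(x)+\rho(y)$ give (i). By data processing, $\partial(X\mid U)$ cannot increase when an independent term is added to $U$~\cite{KV83}.

For (ii), build $U$ in $R$ rounds, each time adding the term of largest increment. The final increment of an unchosen term is at most the increment achieved in each round, and these add up to $H(U)\le H(S)$. For (iii), let $S_i=X_1+\cdots+X_i$. Then $\EE\|X_i-X_i'\|_S^2\le\EE\|X_i-X_i'\|_{S_{i-1}}^2\le2(H(S_i)-H(S_{i-1}))$, and the sum telescopes.
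\end{proof}

A set $\{b_1,\ldots,b_D\}\subseteq G$ is {\em dissociated} if its $2^D$ subset sums are distinct. In a group of order $N$ this forces $D\le\log_2N$.

\begin{Lemma}\label{lem:span}
Let $\{b_1,\ldots,b_D\}$ be a maximal dissociated subset of $A\subseteq G$, and let $\phi(v)=\sum_lv_lb_l$. Then $A\subseteq\phi(\{-1,0,1\}^D)$.
\end{Lemma}

\begin{proof}
Adding any further $a\in A$ creates a nontrivial relation with coefficients in $\{-1,0,1\}$, and the coefficient of $a$ in it cannot be $0$.
\end{proof}

We use three known results about samples.

\begin{Lemma}[\cite{DGPP18}]\label{lem:identity}
For a known $Q$ on $N$ points, $P=Q$ can be distinguished from $\dtv(P,Q)>\eps$ with error probability $\gamma\le1/3$ using $O\big((\sqrt{N\log(1/\gamma)}+\log(1/\gamma))/\eps^2\big)$ samples.
\end{Lemma}

\begin{Lemma}[\cite{DL01}]\label{lem:select}
For a finite set $\cQ$ of distributions, $O(\log(2|\cQ|)/\eps^2)$ samples from $P$ suffice to find, with probability $0.9$, some $Q\in\cQ$ with $\dtv(P,Q)\le3\,\dtv(P,\cQ)+\eps$.
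\end{Lemma}

\begin{Lemma}[\cite{Pan08}]\label{lem:paninski}
Take the uniform distribution on $M\ge2$ points and $\lfloor M/2\rfloor$ disjoint pairs of points. For $0<\theta\le1$, change the masses in each pair to $(1\pm\theta)/M$ and $(1\mp\theta)/M$, with independent fair signs. Distinguishing this random distribution from the uniform one with any constant advantage requires $\Omega(\sqrt M/\theta^2)$ samples.
\end{Lemma}

\section{Testing Sums of Dice}\label{sec:test}

Let $m_0=O(N/\eps^2)$ be a number of samples for which the empirical distribution of any $P$ on $G$ is within $\eps/3$ of $P$ with probability $0.9$. With $m_0$ samples every family can be tested, so we run Algorithm~\ref{alg:test} only when it uses fewer.

\begin{algorithm}[ht]
\caption{\texttt{Testing Sums}}\label{alg:test}
\KwIn{A family $\cF\subseteq\cS_k(G)$, a distance $\eps$, and samples from $P$}
Partition $\cS_k(G)$ into classes of diameter at most $1/(10m_0)$ by Theorem~\ref{thm:cover}\;
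Form $\cQ$ by taking one member of $\cF$ from each class that meets $\cF$\;
Draw enough samples for an identity test with distance $\eps$ and error $1/(10|\cQ|)$\;
Run this test against every $Q\in\cQ$, on the same samples\;
Accept if at least one test accepts, and reject otherwise\;
\end{algorithm}

\subsection{The cover}\label{sec:cover}

We prove Theorem~\ref{thm:cover}. Set
\[
n_0=\lceil16kN^2\log N/\eps^2\rceil,\qquad i_0=\lceil\log_2(n_0+1)\rceil=O(\ell),\qquad \eps'=\eps/i_0,
\]
\[
q=2j+2,\qquad \tau=(\eps/k)^{1/(2j)}\,\ell^{-C_1},\qquad T=\lceil17q^2k\log N/\tau^2\rceil,
\]
where $C_1$ is a large absolute constant. Note that $\ell\ge2$. The main work is the following halving step.

\begin{Lemma}\label{lem:halve}
To each sum $S$ of $n\le n_0$ independent $k$-dice one can assign a sum $U$ of at most $n/2$ of these dice and a {\em record}, with two properties. There are at most $\exp(T\ell^{O(j)})$ possible records. If $S$ and $S'$ have the same record, then $\dtv(S,S')\le\dtv(U,U')+\eps'/2$.
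\end{Lemma}

We prove it in four steps.

\paragraph{Step 1: Smoothing.} Let $s=\lceil n/T\rceil$ and $\delta=\tau/\sqrt s$. Suppose first that $n\ge2q$, and let $R=\lfloor n/(2q)\rfloor\ge n/(4q)$. Apply Lemma~\ref{lem:entropy}(ii) $q$ times, each time to the dice not yet used. This gives independent sums $U_1,\ldots,U_q$ of $R$ dice each. Put $U=U_1+\cdots+U_q$. Every remaining die $X$ satisfies
\[
\partial(X\mid U_p)\le\frac{4q\log N}{n}\qquad(1\le p\le q).
\]
Call a face $y$ of $X$ {\em wild} if $\dtv(U_p+y,U_p+X)>\delta/2$ for some $p$, and {\em tame} otherwise. Two tame faces of the same die differ by a $\delta$-period of every $U_p$. Each face has probability at least $1/k$, so by Lemma~\ref{lem:entropy}(i) the number of wild faces of $X$ is at most
\[
q\cdot\frac{2k}{\delta^2}\cdot\frac{4q\log N}{n}=\frac{8q^2ks\log N}{n\tau^2}<\frac{sT}{2n}.
\]
If $n>T$, then $s\le2n/T$ and there are no wild faces. If $n\le T$, then $s=1$ and there are at most $T$ wild faces in total.

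If $n<2q$, let $U=0$ and declare every face wild. Again $n\le T$, and there are at most $2qk\le T$ wild faces.

\paragraph{Step 2: Lifting.} Translate each remaining die that has a tame face so that one such face is $0$. Let $b_1,\ldots,b_D$ be a maximal dissociated subset of the set of all tame faces. Then $D\le\log_2N$, and by Lemma~\ref{lem:span} we can fix for each tame face a preimage under $\phi$ in $\{-1,0,1\}^D$. Let $u$ and $u_p$ be the laws of $U$ and $U_p$. For any $a_1,\ldots,a_q\in\{\pm b_1,\ldots,\pm b_D\}$,
\begin{equation}\label{eq:smooth}
\|u*\Delta_{a_1}*\cdots*\Delta_{a_q}\|_1\le\prod_{p=1}^q\|u_p*\Delta_{a_p}\|_1\le(2\delta)^q .
\end{equation}

Split the remaining dice into $T$ blocks of at most $s$ dice, allowing empty blocks. Let $E_t$ be the event that all dice in block $t$ show tame faces. On $E_t$, let $v_t\in\ZZ^D$ be the sum of the preimages of these faces. When $n>T$ the event $E_t$ is certain, and we center $v_t$ by subtracting $\lfloor\EE v_t\rfloor$. Collecting all translations in one element $x\in G$, we have
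\[
S=x+U+Y_1+\cdots+Y_T,
\]
where the terms are independent and $Y_t=\phi(v_t)$ on $E_t$. Outside $E_t$, the variable $Y_t$ is a wild face of the only die in its block.

Every coordinate of $v_t$ is at most $3n$ in absolute value. When $n>T$, each coordinate has $L^q$ norm at most $C\sqrt{qs}$ by Hoeffding's inequality. When $n\le T$, each is at most $1$ in absolute value. In both cases, Minkowski's inequality and $q!\ge(q/e)^q$ give
\begin{equation}\label{eq:moment}
\EE\left[\binom{\|v_t\|_1}{q}\mathbf 1_{E_t}\right]\le(CD\sqrt s)^q .
\end{equation}

\paragraph{Step 3: Expansion.} Given $v\in\ZZ^D$, write $\phi(v)=a_1+\cdots+a_M$ with $M=\|v\|_1$, using $|v_l|$ copies of $\mathrm{sign}(v_l)\,b_l$ for each $l$. Then $e_{\phi(v)}$ is the convolution of the measures $e_0+\Delta_{a_i}$. Expand this product, and group the subsets of size at least $q$ by their $q$ smallest elements. With $\Delta_A$ denoting the convolution of the $\Delta_{a_i}$ for $i\in A$,
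\[
e_{\phi(v)}=\sum_{|A|<q}\Delta_A+\sum_{|A|=q}\Delta_A*e_{\sum_{i>\max A}a_i}.
\]
By~\eqref{eq:smooth}, the convolution of the second sum with $u$ has norm at most $\binom Mq(2\delta)^q$. The first sum equals $\sum_\alpha c_\alpha(v)\Delta^\alpha$, where $\Delta^\alpha$ runs over the monomials of degree less than $q$ in the $2D$ symbols $\Delta_{\pm b_l}$. There are at most $(2D+1)^q$ monomials, each of norm at most $2^q$. Each $c_\alpha(v)$ is a product of binomial coefficients, and $0\le c_\alpha(v_t)\le(3n)^q$.

Let $\beta_t$ be the law of $Y_t$, let $\omega_t$ be the part of $\beta_t$ contributed by wild faces, and let $c_{t,\alpha}=\EE[c_\alpha(v_t)\mathbf 1_{E_t}]$. Taking expectations and using~\eqref{eq:moment} and $\delta\sqrt s=\tau$, we get
\begin{equation}\label{eq:taylor}
\Big\|u*\Big(\beta_t-\omega_t-\sum_\alpha c_{t,\alpha}\Delta^\alpha\Big)\Big\|_1\le(CD\tau)^q .
\end{equation}
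The only property of $u$ used here is~\eqref{eq:smooth}.

\paragraph{Step 4: The record.} Let $\zeta=\eps'/(4T(4D+2)^q)$. The record of $S$ lists:
\begin{itemize}
\item the number $n$ and the elements $x,b_1,\ldots,b_D$;
\item for each wild face, its block, its location, and its probability rounded down to a multiple of $\zeta$;
\item every $c_{t,\alpha}$, rounded down to a multiple of $\zeta$.
\end{itemize}
There are $O(T(2D+1)^q)$ entries of $O(q\ell)$ bits each, which gives the stated number of records.

Suppose that $S'$ has the same record, and mark its objects with primes. It has the same $\delta$ and the same $b_l$, so~\eqref{eq:taylor} holds for its blocks with the unprimed $u$. Replace $u'$ by $u$, and then replace the blocks one at a time. This gives
\begin{align*}
2\,\dtv(S,S')&\le\|u-u'\|_1+\sum_{t=1}^T\|u*(\beta_t-\beta_t')\|_1\\
&\le\|u-u'\|_1+2T(CD\tau)^q+T\zeta+T\zeta(4D+2)^q .
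\end{align*}
The last two terms add up to at most $\eps'/2$. Since $\tau^{q-2}=(\eps/k)\,\ell^{-2jC_1}$,
\[
2T(CD\tau)^q\le Cq^2\ell\,(C\ell)^{2j+2}\,\eps\,\ell^{-2jC_1},
\]
which is at most $\eps'/2$ for every $j\ge1$ once $C_1$ is large enough. This proves Lemma~\ref{lem:halve}.\qed

\paragraph{Finishing the Cover:} We claim that the sums of at most $\min\{n_0,2^i-1\}$ dice split into $\exp(iT\ell^{O(j)})$ classes of diameter at most $i\eps'/2$. For $i=0$ there is only the empty sum. For the inductive step, classify $S$ by its record and by the class of $U$. Taking $i=i_0$, the sums of at most $n_0$ dice split into $e^d$ classes of diameter at most $\eps/2$, with $d=k(k/\eps)^{1/j}\ell^{O(j)}$.

Now let $S$ have more than $n_0$ dice, and take $U$ from Lemma~\ref{lem:entropy}(ii) with $R=n_0$. By Lemma~\ref{lem:entropy}(i), distinct faces $y,y'$ of a remaining die satisfy
\[
\|y-y'\|_U^2\le2\rho(y)^2+2\rho(y')^2\le\frac{k\log N}{n_0}\le\Big(\frac{\eps}{4N}\Big)^2 .
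\]
Every element of the subgroup generated by these differences is a sum of fewer than $N$ of them, and so is an $\eps/4$-period of $U$. The variable $S-U$ stays in one coset of this subgroup. By~\eqref{eq:couple}, $S$ is within $\eps/4$ of a translate of $U$, which is a sum of $n_0$ dice. Put $S$ in the class of that translate. All diameters remain at most $\eps$. Fixing one representation of each law turns these classes into a partition of $\cS_k(G)$.

For the learning statement, apply Lemma~\ref{lem:select} to a set containing one member of $\cF$ from each class that meets $\cF$. This completes the proof of Theorem~\ref{thm:cover}.\qed

\medskip Choosing $j=\lceil\sqrt{\log N/\log\log N}\rceil$ gives the form that we use below:
\begin{equation}\label{eq:d}
d\le k\,\Xi^{O(1)}\qquad\text{whenever $k\le N$ and the required diameter is at least $N^{-O(1)}$.}
\end{equation}

\subsection{Correctness and sample complexity of the tester}

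We prove Theorem~\ref{thm:test}. By~\eqref{eq:d}, the set $\cQ$ in Algorithm~\ref{alg:test} has $\log(10|\cQ|)\le d$ for some $d=k\,\Xi^{O(1)}$. Let $m\le m_0$ be the number of samples drawn.

If $\dtv(P,\cF)>\eps$, then $P$ is $\eps$-far from every $Q\in\cQ$, and all tests reject with probability at least $0.9$. If $P\in\cF$, then some $Q\in\cQ$ is within $1/(10m_0)$ of $P$. The laws of $m$ samples from $P$ and from $Q$ differ by at most $0.1$, so the test for $Q$ accepts with probability at least $0.8$.

Lemma~\ref{lem:identity} allows $m=O((\sqrt{Nd}+d)/\eps^2)$. The smaller of this and $m_0$ is $O(\sqrt{Nd}/\eps^2)$, which is the first bound. Alternatively, we can test each $Q$ by the majority of $O(d)$ runs of its own optimal identity test. This gives $\Test(\cF,\eps)=O(d\cdot\Id(\cF,\eps))$.

The last bound adapts a reduction from~\cite{CDGR18}. To test identity to $Q\in\cF$, run a tester for $\cF$, amplified to success probability $0.9$. Also estimate $P(A_{Q'})$ to within $\eps$ for all $Q'\in\cQ$, where $A_{Q'}=\{x:Q'(x)>Q(x)\}$. This takes $O(d/\eps^2)$ samples and succeeds with probability $0.9$. Accept if the tester accepts and each estimate is within $\eps$ of $Q(A_{Q'})$. When both parts succeed, $P=Q$ is accepted. Suppose that $\dtv(P,Q)>6\eps$. Either $\dtv(P,\cF)>\eps$, or some $Q'\in\cQ$ has $\dtv(P,Q')\le2\eps$. In the second case $\dtv(Q',Q)>4\eps$, so $P(A_{Q'})>Q(A_{Q'})+2\eps$. In both cases we reject.\qed

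\begin{Remark}
For integer sums supported in $\{0,\ldots,N-1\}$, Theorems~\ref{thm:test} and~\ref{thm:cover} remain true if we also allow any number of coins of arbitrary bias, provided that they use at most $k$ distinct weights. The coins of one weight form a multiple of a Poisson Binomial variable with fewer than $N$ terms. By~\cite{DP15}, it can be specified to accuracy $\eps/(4k)$ with $O(\log N+\log^3(k/\eps))$ bits. So the theorems include the family of~\cite{AD15}.
\end{Remark}

\section{A Limit Theorem for All Sums}\label{sec:limit}

We prove Theorem~\ref{thm:limit}. The group may now be infinite, so we first bound dissociated sets in terms of entropy. Let $D_0=\lceil6h\rceil+3$.

\begin{Lemma}\label{lem:rank}
Suppose that $H(S)\le h$, $\dtv(S,S')\le1/4$ and $\delta\le1/(4D_0)$. Then every dissociated set of $\delta$-periods of $S'$ has fewer than $D_0$ elements.
\end{Lemma}

\begin{proof}
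The set $A=\{x:\Pr[S=x]\ge e^{-4h}\}$ has at most $e^{4h}$ elements. By Markov's inequality $\Pr[S\in A]\ge3/4$, so $\Pr[S'\in A]\ge1/2$. Suppose that there are $D_0$ dissociated $\delta$-periods, and let $B$ be an independent, uniformly random subset sum of them. By~\eqref{eq:couple}, $\Pr[S'+B\in A]\ge1/4$. But every atom of $S'+B$ has mass at most $2^{-D_0}$, and $e^{4h}2^{-D_0}<1/4$.
\end{proof}

We also need a central limit theorem whose error depends neither on the number of terms nor on their covariance. Bounds free of $n$ were proved for Poisson multinomials in~\cite{DDKT16,DKS16b}. The following version has a short proof by Lindeberg's method.

\begin{Lemma}\label{lem:clt}
Let $v_1,\ldots,v_n$ be independent centered vectors in $\RR^D$ with $\|v_i\|_2\le\beta\le\sigma$, and let $g_0\sim\mathcal N(0,\sigma^2I)$ be independent of them. Then $g_0+\sum_iv_i$ is within $O(\beta D/\sigma)$ in total variation of the centered Gaussian with the same covariance.
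\end{Lemma}

\begin{proof}
Let $\Sigma_i$ be the covariance of $v_i$, and let $A_i=\sigma^2I+\Sigma_1+\cdots+\Sigma_i$. Replace $v_1,v_2,\ldots$ in turn by independent $g_i\sim\mathcal N(0,\Sigma_i)$. At step $i$, the other terms include a Gaussian with covariance $A_{i-1}$. Write $|v|_i^2=v^\top A_{i-1}^{-1}v$. For any measurable set $E$, the third derivative of $t\mapsto\Pr[\mathcal N(0,A_{i-1})+tv\in E]$ is at most $C|v|_i^3$ in absolute value. The first two moments of $v_i$ and $g_i$ agree, so step $i$ costs at most $C(\EE|v_i|_i^3+\EE|g_i|_i^3)$. Since $g_i$ is Gaussian,
\[
\EE|g_i|_i^3\le C(\EE|g_i|_i^2)^{3/2}=C(\EE|v_i|_i^2)^{3/2}\le C\,\EE|v_i|_i^3 .
\]
We have $A_i\preceq2A_{i-1}$ because $\beta\le\sigma$. Jensen's inequality in an eigenbasis of $A_i$ then gives
\[
|v|_i^3\le2^{3/2}(v^\top A_i^{-1}v)^{3/2}\le2^{3/2}\,\|v\|_2\;v^\top A_i^{-3/2}v .
\]
So step $i$ costs at most $C\beta\,\tr(A_i^{-3/2}\Sigma_i)$. The function $A\mapsto\tr A^{-1/2}$ is convex on positive definite matrices, and its tangent at $A_i$ gives
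\[
\tfrac12\tr(A_i^{-3/2}\Sigma_i)\le\tr A_{i-1}^{-1/2}-\tr A_i^{-1/2}.
\]
The costs therefore add up to at most $C\beta\,\tr A_0^{-1/2}=C\beta D/\sigma$.
\end{proof}

With $C_2$ a large absolute constant, set
\[
\sigma=\frac{C_2D_0^{3/2}}{\eps},\qquad \delta=\frac{\eps}{6D_0\sigma},\qquad
\Lambda=\frac{9D_0^2}{\delta^4}+\frac{6h}{\delta^2},\qquad \eta=\frac{\eps\delta^2}{9\Lambda},\qquad R=\Big\lceil\frac{6h}{\eta^2}\Big\rceil .
\]
Both $\Lambda$ and $R$ are $(h/\eps)^{O(1)}$. If $n\le R$, we put every index in $I$ and are done.

\paragraph{Step 1: The retained terms.} Let $U=\sum_{i\in I}X_i$ be given by Lemma~\ref{lem:entropy}(ii), with $|I|=R$. From now on, $i$ ranges over the indices outside $I$. We have $\EE\|X_i-X_i'\|_U^2\le2h/R$. By Markov's inequality, some value $x_i$ satisfies $\EE\|X_i-x_i\|^2\le3\,\EE\|X_i-X_i'\|^2$ for both $\|\cdot\|_U$ and $\|\cdot\|_S$. Take $x=\sum_ix_i$, and translate the variables so that each $x_i$ is $0$. Using Lemma~\ref{lem:entropy}(iii),
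\begin{equation}\label{eq:centered}
\EE\|X_i\|_U^2\le\frac{6h}R\le\eta^2,\qquad\sum_i\EE\|X_i\|_S^2\le6h .
\end{equation}

\paragraph{Step 2: The Poisson part.} Let $\mu_i$ be the law of $X_i$, let $J=\{a:\|a\|_U>\delta\}$, and let $\nu$ be the restriction of $\sum_i\mu_i$ to $J$. The mass of $\nu$ may be huge. We show that a small part of it absorbs the rest.

\begin{Claim}\label{clm:poisson}
There is a measure $\lambda\le\nu$ with $|\lambda|\le\Lambda$ such that every $a$ with $\lambda(a)<\nu(a)$ is a $\delta$-period of $\Pi_\lambda$.
\end{Claim}

\begin{proof}
Let $\Gamma$ be the set of $\delta$-periods of $S$. By~\eqref{eq:centered}, $\nu(G\setminus\Gamma)\le6h/\delta^2$. Among the measures $0\le\lambda_1\le\nu|_\Gamma$, choose one that maximizes
\[
H(\Pi_{\lambda_1})-\delta^2|\lambda_1| .
\]
The maximum exists because $\nu$ has finite support, and changing one rate by $t$ changes the entropy by at most $H(\poi(t))$, which tends to $0$ with $t$. Let $\lambda=\lambda_1+\nu|_{G\setminus\Gamma}$.

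By Lemmas~\ref{lem:rank} and~\ref{lem:span}, the elements of $\Gamma$ are $\{-1,0,1\}$-combinations of fewer than $D_0$ generators. So $\Pi_{\lambda_1}$ is a function of fewer than $D_0$ integer variables, each of mean absolute value at most $|\lambda_1|$. Such a variable has entropy at most $\log(2e(1+|\lambda_1|))$. The maximum is nonnegative, so
\[
\delta^2|\lambda_1|\le D_0\log\big(2e(1+|\lambda_1|)\big).
\]
Since $\log(2e(1+t))\le3\sqrt t$ for $t\ge1$, we get $|\lambda_1|\le9D_0^2/\delta^4$, and hence $|\lambda|\le\Lambda$.

Suppose that $\lambda(a)<\nu(a)$. Then $\lambda_1+te_a$ is feasible for all small $t>0$. For $X=\Pi_{te_a}$, maximality gives $\partial(X\mid\Pi_{\lambda_1})\le\delta^2t$. With probability $2te^{-2t}$, the variables $X$ and $X'$ make exactly one jump between them. Lemma~\ref{lem:entropy}(i) therefore gives $2te^{-2t}\|a\|_{\Pi_{\lambda_1}}^2\le2\delta^2t$. Letting $t\to0$, we find $\|a\|_{\Pi_\lambda}\le\|a\|_{\Pi_{\lambda_1}}\le\delta$.
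\end{proof}

\paragraph{Step 3: Separating the jumps.} Put $\lambda_i(a)=\mu_i(a)\lambda(a)/\nu(a)$ on the support of $\nu$, and $\lambda_i(a)=0$ elsewhere. Then $\lambda_i\le\mu_i$ and $\sum_i\lambda_i=\lambda$. By~\eqref{eq:centered}, the mass $p_i=|\lambda_i|$ satisfies $p_i\le\mu_i(J)\le\eta^2/\delta^2\le\eta\le1/2$. Write
\[
X_i=(1-\xi_i)Y_i+\xi_iZ_i,
\]
with independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$, $Y_i\sim(\mu_i-\lambda_i)/(1-p_i)$ and $Z_i\sim\lambda_i/p_i$, taking $Z_i=0$ if $p_i=0$. The law of $Y_i$ is at most $2\mu_i$, so $\EE\|Y_i\|_U\le2\eta$.

Replace each $X_i$ by $Y_i+\xi_iZ_i$. This adds $\sum_i\xi_iY_i$ to $S$, and by~\eqref{eq:couple} it costs at most $2\eta\sum_ip_i\le2\eta\Lambda$. Next replace each $\xi_iZ_i$ by $\Pi_{\lambda_i}$. Since $\dtv(\mathrm{Bernoulli}(p),\poi(p))\le p^2$, this costs at most $\sum_ip_i^2\le\eta\Lambda$. With $W=U+\Pi_\lambda$, we obtain a sum of independent variables
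\[
S'=W+\sum_iY_i,\qquad\dtv(S,S')\le3\eta\Lambda=\eps/3 .
\]
Every value $a$ of every $Y_i$ satisfies either $a\notin J$ or $\lambda(a)<\nu(a)$. In both cases it is a $\delta$-period of $W$, and hence of $S'$.

\paragraph{Step 4: The Gaussian part.} Take a maximal dissociated subset of the values of the $Y_i$. By Lemma~\ref{lem:rank} it has $D<D_0$ elements. By Lemma~\ref{lem:span}, $Y_i=\phi(V_i)$ for independent $V_i\in\{-1,0,1\}^D$. Let $V=\sum_iV_i$, and let $g_0\sim\mathcal N(0,\sigma^2I)$ be independent of everything else. The generators are $\delta$-periods of $W$, so~\eqref{eq:couple} gives
\[
\dtv\big(S',\,W+\phi(\lfloor V+g_0\rfloor)\big)\le\EE\|\phi(\lfloor g_0\rfloor)\|_W\le D(\sigma+1)\delta\le\eps/3 .
\]
Apply Lemma~\ref{lem:clt} to the vectors $V_i-\EE V_i$, with $\beta=2\sqrt D$. For large $C_2$, it shows that $V+g_0$ is within $\eps/3$ of a Gaussian $g$. Adding the three errors proves the first assertion of Theorem~\ref{thm:limit}.

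If every $X_i$ is a $k$-die, take instead $R=\lfloor6hk/\delta^2\rfloor+1=O(kh^6/\eps^4)$. Then $\mu_i(J)\le6h/(R\delta^2)<1/k$, so $\mu_i(J)=0$. We skip Steps 2 and 3, and apply Step 4 with $W=U$ and $Y_i=X_i$.\qed

\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. In both items we must show that a random alternative is far from {\em every} sum of dice. Theorem~\ref{thm:cover} reduces this to a union bound: by~\eqref{eq:d}, at each accuracy used below the family has $\exp(N^{0.99+o(1)})$ representatives.

\medskip\noindent{\bf Proof of Item (a):} Let $M$ be the largest power of $2$ with $M\le N$. The uniform distribution on $\{0,\ldots,M-1\}$ is a sum of weighted fair coins, so it lies in $\cS_k[N]$. For $\cS_k(G)$ take $M=N$. The uniform distribution on $G$ is the limit of sums in which every element of $G$ is the weight of many fair coins, so a tester must accept it too.

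Apply Lemma~\ref{lem:paninski} with $\theta=17\eps$, and fix any $Q$. On each pair, at least one of the two signs puts the perturbed distribution at $\ell_1$ distance at least $2\theta/M$ from $Q$. With probability $1-e^{-\Omega(N)}$ this happens on at least $M/8$ pairs, and the total variation distance is then at least $\theta/8>2\eps$. By a union bound over the representatives at accuracy $\eps$, the perturbed distribution is $\eps$-far from the family with probability $1-o(1)$. Lemma~\ref{lem:paninski} gives the claim.\qed

\medskip\noindent{\bf Proof of Item (b):} If $k\le\Xi^{10}$, the claim follows from (a) at distance $1/20$. So assume that $k>\Xi^{10}$. We hide a perturbation of the uniform distribution behind a few heavy points, by moment matching as in~\cite{CJKL22,CDKL22}. We then find a noise that turns the null instances into sums of dice and keeps the alternatives far from them. Set
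\[
m=\frac{\sqrt{Nk}}{\Xi},\qquad b=\frac mN\le N^{-0.005},\qquad L=\lceil\sqrt{\log N}\rceil,\qquad c=\frac{e^{-L}}2 ,
\]
and let $u$ now denote the uniform distribution on $G$.

\paragraph{Step 1: Two priors.} Consider the $L+3$ nodes $-b,0,b,c,2c,\ldots,Lc$, with divided-difference weights $\kappa_t=\prod_{t'\ne t}(t-t')^{-1}$. The weights alternate in sign and sum to zero. Directly,
\[
|\kappa_0|=\frac1{b^2c^LL!},\qquad
\frac{|\kappa_{\pm b}|}{|\kappa_0|}=\frac12+o(1),\qquad
\frac{|\kappa_{ic}|}{|\kappa_0|}=\binom Li\frac{b^2}{(ic)^2-b^2}.
\]
Let $\pi_0$ be the distribution proportional to $|\kappa_t|$ on the nodes $0,c,3c,\ldots$, and let $\pi_1$ be the one on the nodes $\pm b,2c,4c,\ldots$. They have the same normalizing constant, which is $(1+o(1))|\kappa_0|$ and at least $|\kappa_0|$. Call the nodes $t\ge c$ {\em spikes}. Under either prior, a spike has probability at most $2^{L+1}b^2/c^2=(k/N)\,\Xi^{-2+o(1)}$.

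The $r$-th derivative of the map $t\mapsto\poi(t)$ has $\ell_1$ norm at most $2^r$. The integral formula for divided differences therefore gives
\[
\Big\|\sum_t\kappa_t\,\poi(b+t)\Big\|_1\le\frac{2^{L+2}}{(L+2)!}.
\]
So the mixtures of $\poi(b+t)$ under $\pi_0$ and $\pi_1$ are at distance at most $b^2(2c)^L\le b^2/N$. Draw $(w_x)_{x\in G}$ independently from one of the priors, and then draw independent counts from $\poi(b+w_x)$. The two laws of the count vector are at distance $o(1)$. Under either prior, with probability $1-o(1)$ there are at most $k/\Xi\le m$ spikes.

Under $\pi_1$, the counts are those of a Poisson number of samples from the distribution $R_1$ proportional to $b+w$. With probability $1-o(1)$, the total rate $m_1=\sum_x(b+w_x)$ lies in $[0.8m,3m]$.

Under $\pi_0$, let $|w|=\sum_xw_x$ and $\bar w=\EE|w|$. Then $k/\Xi^2\le Nc\,\pi_0(c)\le\bar w\le m$ and $\mathrm{Var}\,|w|\le Lc\,\bar w$. With probability $1-o(1)$, the vector $y=w/|w|$ is defined and its nonzero entries are at least $\Xi/(Lk)\ge1/k$, so it is the law of a $k$-die. Two vectors of independent Poissons with means $f$ and $f'$ are at distance at most $\|\sqrt f-\sqrt{f'}\|_2$. Hence replacing $w$ by $\bar wy$ changes the law of the counts by at most
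\[
\EE\big|\sqrt{|w|}-\sqrt{\bar w}\big|+o(1)\le\sqrt{Lc}+o(1)=o(1).
\]
After this replacement, the counts are those of $\poi(m+\bar w)$ samples from
\[
R_0=(1-\alpha)u+\alpha y,\qquad\text{where }\ \alpha=\frac{\bar w}{m+\bar w}\in[N^{-1/2},1/2]\ \text{ is not random.}
\]
In both cases there are at least $m/2$ samples with probability $1-o(1)$. Thus $m/2$ samples cannot distinguish the random $R_0$ from the random $R_1$ with constant advantage.

\paragraph{Step 2: The noise.}

\begin{Claim}
There is a distribution $z$ on $G$ with $z(0)\ge1/\Xi$ and $(1-\alpha)u+\alpha z\in\cS_k(G)$.
\end{Claim}

\begin{proof}
Let $\nu$ be the empirical distribution of $\lfloor k/2\rfloor$ uniform elements of $G$. Since $k^{1/3}/\log N\to\infty$, Hoeffding's inequality lets us fix $\nu$ so that all its nontrivial Fourier coefficients have modulus at most $k^{-1/3}$. Let $r=\lceil6\log N/\log k\rceil$. By Fourier inversion, $\nu^{*r'}\ge(1-1/N)u$ pointwise for all $r'\ge r$.

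Let $s$ be the least integer with $\Pr[\mathrm{Binomial}(s,1/2)<r]\le\alpha/2$. Then $s=O(\log N)$. One more trial at most halves this probability, so
\[
\alpha/4<\Pr[\mathrm{Binomial}(s,1/2)<r]\le2^{-s}(s+1)^r\le2^{-s}\,\Xi^{0.6+o(1)},
\]
where the last step uses $k>\Xi^{10}$. The measure $(e_0+\nu)/2$ is the law of a $k$-die. Its $s$-fold convolution is pointwise at least $(1-\alpha/2)(1-1/N)u\ge(1-\alpha)u$, so it equals $(1-\alpha)u+\alpha z$ for a distribution $z$. Its mass at $0$ is at least $2^{-s}$. Hence $z(0)\ge(2^{-s}-1/N)/\alpha\ge1/\Xi$.
\end{proof}

Add independent noise with law $z$ to every sample. The two cases remain indistinguishable, and the null instance becomes
\[
z*R_0=\big((1-\alpha)u+\alpha z\big)*y\in\cS_k(G).
\]

\paragraph{Step 3: The alternative is far.} Under $\pi_1$, condition on the positions and values of the spikes, assuming that there are at most $k/\Xi$ of them. At least $N/2$ coordinates remain. They are independent, and each takes each of the values $\pm b$ with probability at least $0.4$. Fix a distribution $Q$, and let
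\[
F=\|z*(b+w)-m_1Q\|_1=2m_1\,\dtv(z*R_1,Q).
\]
Coordinate $x$ of the vector inside the norm is an affine function of $w_x$ with slope $z(0)-Q(x)$. This slope is at least $1/(2\Xi)$ for all but at most $2\Xi$ elements $x$. Therefore
\[
\EE F\ge(N/2-2\Xi)\cdot\frac{0.4\,b}{\Xi}\ge\frac m{6\Xi}.
\]
Changing one sign changes $F$ by at most $4b$. By McDiarmid's inequality, $F\ge m/(12\Xi)$ except with probability $\exp(-\Omega(N/\Xi^2))$. Since $m_1\le3m$, we then have $\dtv(z*R_1,Q)\ge1/(72\Xi)$.

Take a union bound over the representatives at accuracy $1/(150\Xi)$. With probability $1-o(1)$, the distance from $z*R_1$ to $\cS_k(G)$ exceeds $1/(150\Xi)\ge\eps$. A tester for $\cS_k(G)$ thus distinguishes $z*R_0$ from $z*R_1$ with constant advantage, so it needs more than $m/2\ge\sqrt{Nk}/\Xi^6$ samples.\qed

\end{document}
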